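# Sample size corrections to jackknife and bootstrap errors in correlated fits with many degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bars of a correlated fit are biased when the covariance matrix is estimated from the $N$ samples being fitted. For the jackknife and bootstrap with remade covariance matrices, the bias is known to first order in $1/N$ at a fixed number $d$ of degrees of freedom, and to leading order at fixed $d/N$. For Gaussian data and a correct linear model we prove one expansion that goes an order further in both regimes. For independent samples it gives the expected variance estimates with error $O(dN^{-3+\delta})$, for any $\delta>0$, in units of the asymptotic variance. This is uniform in $d$, provided the number of data points stays below the typical number of distinct samples in a resample by a fixed fraction of $N$. We also find the limiting correction to the blocked jackknife when all data points share one short range autocorrelation function.

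## I. Introduction

Lattice QCD analyses usually take the covariance matrix of a fit from the same $N$ samples that supply the averages. This increases the scatter of the parameters and biases the usual estimates of that scatter. Toussaint and Freeman [1] calculated these effects for independent Gaussian samples at a fixed number $d$ of degrees of freedom. With the covariance matrix remade in each resample, they found that the jackknife variance should be multiplied by $1-d/N+\dots$ and the bootstrap variance by $1+1/N+\dots$. Their simulations suggested a large next term for the bootstrap. In applications $d/N$ is often not small, jackknife blocks are long, and the samples are autocorrelated.

The true variance and its estimate from the curvature of $\chi^2$ are known exactly from growth curve theory [3], and related factors are used in cosmology [4]. Less is known about resampling. El Karoui and Purdom [5] found the limits of the jackknife and bootstrap variances in regression at fixed $d/N$, and such limits now cover many estimators [6]. There are also leading order approximations for random projections [7], for regression on correlated samples [8], and for products of two resolvents [9]. To our knowledge, the next term at fixed $d/N$ has not been found for the resampling estimates.

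We calculate the covariance of two differently weighted fits to the same Gaussian data, including that next term. For a correct linear model and suitably bounded weights the error is $O(d/N^3)$, and this order is sharp (Result 1). We deduce a closed formula for the jackknife with any block size (Result 2) and a formula for the bootstrap as an average over its weights (Result 3). At fixed $d$ both give the $1/N^2$ terms missing from Ref. [1]. Result 4 treats autocorrelated samples.

## II. The problem

There are $N$ Gaussian samples, each with $D$ components and a nonsingular covariance matrix. They are identically distributed, and independent except in Sec. VI. The model is correct and linear in its $P$ parameters, and $d=D-P\ge1$. Angle brackets denote averages over trials.

We use the basis of Refs. [1,2]. The true mean is zero, each sample has unit covariance, and the parameters are the first $P$ components of the model. Let $x$ be the $N\times D$ data matrix, $y$ the column belonging to the parameter of interest, and $Z$ the last $d$ columns.

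A fit uses an average $x^Tu$ and a covariance matrix proportional to $x^TAx$. For a resample containing sample $a$ with multiplicity $w_a$,
$$u=\frac{w}{\sum_a w_a},\qquad A=\operatorname{diag}(w)-\frac{ww^T}{\sum_a w_a}.\tag{1}$$
Minimizing $\chi^2$ as in Ref. [1] gives the parameter
$$p=y^TTu,\qquad T=1-AZW^{-1}Z^T,\qquad W=Z^TAZ .$$
Note that $T^TZ=0$ and $\operatorname{tr}T=N-d$. Since $y$ is independent of $Z$, two fits have covariance
$$\langle p_1p_2\rangle=u_1^T\langle T_1^TT_2\rangle u_2 .\tag{2}$$

For an unweighted fit to $n$ samples, $W$ is a Wishart matrix with $n-1$ degrees of freedom, independent of $Z^Tu$. This gives the classical variance [3]
$$v(n)=\frac1n\Big(1+\frac d{n-d-2}\Big)\quad(n\ge d+3),\qquad v(d+2)=\infty .\tag{3}$$

For the weights (1), the vector $\ell=Tu$ satisfies $\sum_a\ell_a=1$ and $Z^T\ell=0$. Also, $\ell_a$ is $w_a$ times an affine function of row $a$ of $Z$. Hence $\ell$ minimizes $\sum_a\ell_a^2/w_a$ among vectors that obey these constraints and are supported on the resample. If the resample has $n$ distinct members and $p$ is the full sample fit, it follows that
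$$v(n)\le\langle p_w^2\rangle\le v(n)\max_aw_a,\qquad \langle(p_w-p)^2\rangle=\langle p_w^2\rangle-v(N).\tag{4}$$

## III. Large $N$ expansion, uniform in $d$

Fix $\epsilon>0$. In this section $A_1$ and $A_2$ are any positive semidefinite $N\times N$ matrices such that
$$\|A_i\|\le\Lambda,\qquad A_i\text{ has at least }d+\epsilon N\text{ eigenvalues}\ge1.\tag{5}$$
They need not commute. We write $O(z)$ for anything of operator norm at most $C_\epsilon\Lambda^rz$ when $N\ge N_0(\epsilon)$, with $r$ an absolute constant. Scalars are identified with multiples of the unit matrix, and $\{B\}=\operatorname{tr}B/d$.

Put
$$R_i=(1+c_iA_i)^{-1},\qquad Q_i=1-R_i,$$
where $c_i>0$ is the unique solution of $\{Q_i\}=1$. Define also
$$s_{ij}=1-\{Q_iQ_j\}=\{Q_iR_j\},\qquad [B]_j=B-\frac{\{Q_1BR_j\}}{s_{1j}}.\tag{6}$$
The linear map $[\,\cdot\,]_j$ annihilates scalars.

Condition (5) gives $d/(\Lambda N)\le c_i\le d/(\epsilon N)$. Therefore $Q_i=O(d/N)$, while $R_i^{-1}$ and $1/s_{ij}$ are $O(1)$. Also $|\{Q_iB\}|\le\|B\|$.

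Since $T_i$ does not depend on the scale of $Z$, we give the entries of $Z$ variance $1/N$. Below, $B$, $B'$ and $C$ are deterministic $O(1)$ matrices. Let $Y$ be a product of boundedly many factors of the forms $W_i^{-1}$ and $Z^TBZ$. Call $BZYZ^TB'$ a *line* and $N^{-1}\operatorname{tr}Y$ a *loop*. Appendix I proves that
$$\begin{gathered}\langle\text{line}\rangle=O(d/N),\qquad\langle\text{loop}\rangle=O(d/N),\\ \langle\text{loop}\cdot\text{line}\rangle=\langle\text{loop}\rangle\langle\text{line}\rangle+O(d/N^3).\end{gathered}\tag{7}$$

We use Gaussian integration by parts, $\langle Z_{aj}F\rangle=N^{-1}\langle\partial F/\partial Z_{aj}\rangle$, a standard tool for random matrices [10]. Write $H_i=ZW_i^{-1}$ and $L_{ij}=H_iH_j^T$, and set
$$\begin{aligned}m_i&=N^{-1}\langle\operatorname{tr}W_i^{-1}\rangle,&\mu_j&=N^{-1}\langle\operatorname{tr}W_j^{-1}W_2^{-1}\rangle,\\ \lambda(B)&=N^{-1}\langle\operatorname{tr}T_1A_1B\rangle,&U_j(B)&=\langle T_1^TBL_{j2}\rangle .\end{aligned}$$
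If $\partial$ is the derivative in one entry of $Z$, and $E=\partial Z$, then
$$\begin{aligned}\partial W^{-1}&=-W^{-1}E^TAH-H^TAEW^{-1},\\ \partial H^T&=W^{-1}E^TT-H^TAEH^T,\\ \partial T^T&=-HE^TTA-T^TEH^TA .\end{aligned}$$
Summing over entries turns $ESE^T$ and $E^TSE$ into $\operatorname{tr}S$, and $ESE$ into $S^T$.

Integrate by parts in the explicit $Z$ on the left sides below, and factor out the loops with (7). This gives
$$\langle ZH_i^T\rangle=m_i\langle T_i\rangle-N^{-1}A_i\langle L_{ii}\rangle+O(d/N^3),\tag{8}$$
$$\begin{aligned}\langle T_1^TBZH_2^T\rangle={}&m_2\langle T_1^TBT_2\rangle-\lambda(B)\langle L_{12}\rangle\\&-N^{-1}\big(U_2(BA_2)+U_1(B^TA_1)\big)+O(d/N^3).\end{aligned}\tag{9}$$
Do the same with the first factor of $L_{j2}=ZW_j^{-1}H_2^T$. The $ESE$ terms are $1/N$ times sums of lines, so
$$(1+m_jA_j)\langle L_{j2}\rangle=\mu_j\langle T_2\rangle+O(d/N^2),\tag{10}$$
$$U_j\big(C(1+m_jA_j)\big)=\mu_j\langle T_1^TCT_2\rangle-\lambda(C)\langle H_1W_j^{-1}H_2^T\rangle+O(d/N^2).\tag{11}$$

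**Leading order.** Since $T_i=1-A_iZH_i^T$, Eq. (8) gives
$$\langle T_i\rangle=(1+m_iA_i)^{-1}\big(1+N^{-1}A_i^2\langle L_{ii}\rangle\big)+O(d/N^3).\tag{12}$$
Taking the trace and using $\operatorname{tr}T_i=\operatorname{tr}R_i$, we obtain
$$(m_i-c_i)\operatorname{tr}\big(A_iR_i(1+m_iA_i)^{-1}\big)=O(d/N).$$
By (5), the reciprocal of this trace is $O(1/N)$. Thus
$$\begin{gathered}m_i=c_i+O(d/N^2),\qquad\langle T_i\rangle=R_i+O(d/N^2),\\ \lambda(B)=\frac{d\{Q_1B\}}{Nc_1}+O(d/N^2).\end{gathered}\tag{13}$$

Given $C$, use $B=(CQ_2-\{Q_1CQ_2\})/c_2$ in (9). This matrix is $O(1)$ and has $\{Q_1B\}=0$. Because $T_1^TZ=0$, the left side of (9) becomes $\langle T_1^TCR_2(1-T_2)\rangle$. Rearranging,
$$\begin{aligned}\langle T_1^T(C-\{Q_1CQ_2\})T_2\rangle={}&\langle T_1^T\rangle CR_2-(m_2-c_2)\langle T_1^TBT_2\rangle+\lambda(B)\langle L_{12}\rangle\\&+N^{-1}\big(U_2(BA_2)+U_1(B^TA_1)\big)+O(d/N^3).\end{aligned}\tag{14}$$
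The right side is $R_1CR_2+O(d/N^2)$. Applying this first to $C=1$ and then to general $C$ gives
$$\langle T_1^TCT_2\rangle=R_1\Big(C+\frac{\{Q_1CQ_2\}}{s_{12}}\Big)R_2+O(d/N^2).\tag{15}$$
If $\{Q_1C\}=0$, the middle factor is $[C]_2$.

With $B=1$ the left side of (9) vanishes, which determines $\langle L_{12}\rangle$. The same argument applies when the two matrices coincide, and (10) then determines $\mu_j$:
$$\langle L_{ij}\rangle=\frac{Nc_ic_j}{d\,s_{ij}}R_iR_j+O(d/N^2),\qquad \mu_j=\frac{Nc_jc_2}{d\,s_{j2}}+O(d/N^2).\tag{16}$$

**Next order.** Write $m_i=c_i(1+\eta_i)$, where $\eta_i=O(1/N)$. Inserting (16) in (12),
$$\langle T_i\rangle=R_i-\eta_iQ_iR_i+\frac{Q_i^2R_i}{d\,s_{ii}}+O(d/N^3).$$
Define
$$\theta_i=\frac{\{Q_i^2R_i\}}{s_{ii}},\qquad\Delta_i=\frac{Q_i^2-\theta_iQ_i}{s_{ii}}=O(d^2/N^2).\tag{17}$$
Taking the trace again gives
$$\eta_i=\frac{\theta_i}{d\,s_{ii}}+O(N^{-2}),\qquad\langle T_i\rangle=R_i\Big(1+\frac{\Delta_i}d\Big)+O(d/N^3).\tag{18}$$

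We now evaluate (14) with $C=1$. Then $B=(Q_2-\{Q_1Q_2\})/c_2=(s_{12}-R_2)/c_2$ is symmetric, and the left side is $s_{12}\langle T_1^TT_2\rangle$. By (18),
$$\lambda(B)=\frac{\{Q_1\Delta_1(s_{12}-R_2)\}}{Nc_1c_2}+O(d/N^3).$$
Together with (15), (16) and (18), this shows that the first three terms on the right of (14) add up to
$$R_1R_2+\frac1dR_1\Big(\{Q_1\Delta_1\}+[\Delta_1]_2-\frac{\theta_2}{s_{22}}[Q_2]_2\Big)R_2+O(d/N^3).$$

For the last two terms, let $\beta_j=\{Q_1BQ_j\}/s_{1j}$ and $C_j=(BQ_j-\beta_jR_j)/c_j$. Then
$$C_j=O(1),\qquad\{Q_1C_j\}=0,\qquad C_j(1+c_jA_j)=BA_j-\beta_j/c_j .$$
Since $U_j(1)=0$, Eqs. (11), (13) and (15) give
$$U_j(BA_j)=\mu_jR_1[C_j]_2R_2+O(d/N^2).$$
Moreover $c_jC_j=(B+\beta_j)Q_j-\beta_j$ and $B+\beta_j=[Q_2]_j/c_2$. Hence
$$N^{-1}U_j(BA_j)=\frac1{d\,s_{j2}}R_1\big[[Q_2]_jQ_j\big]_2R_2+O(d/N^3).$$
Adding the five terms proves our main formula.

**Result 1.** *Under (5), with the definitions (6) and (17), uniformly in $d\ge1$,*
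$$\langle T_1^TT_2\rangle=\frac1{s_{12}}R_1\Big(1+\frac\Xi d\Big)R_2+O(d/N^3),\tag{19}$$
*where $\Xi=\{Q_1\Delta_1\}+[X]_2=O(d^2/N^2)$ and*
$$X=\Delta_1+\Delta_2+\frac1{s_{12}}\Big(Q_2Q_1-\sum_{j=1}^2\frac{\{Q_1Q_2R_j\}}{s_{jj}}Q_j\Big).$$

The order of the error is sharp. For the full sample fit, with $n=N-1$, Eq. (19) gives $1+d/(n-d)+d/(n-d)^2$ for $Nv(N)$. The exact value (3) exceeds this by $d/[(n-d)^2(n-d-1)]$.

## IV. Variance of jackknife parameters

Let $J$ divide $N$, with $J\le N/2$, and put $M=N-J$. Assume $D<M$ and $d\le(1-\epsilon)M$. Each of the $N/J$ resamples omits one block of $J$ samples and has its own covariance matrix. With $\bar p$ the mean of the resulting parameters $p^{(n)}$, the variance estimate is
$$\mathrm{var}_J=\frac MN\sum_n\big(p^{(n)}-\bar p\big)^2 .$$

Let $g(k)$ be the covariance of fits to two sets of $M$ samples with $k$ members in common. Then
$$N\langle\mathrm{var}_J\rangle=\psi(J),\qquad\psi(j)=\frac{M^2}j\big(g(M)-g(M-j)\big),\quad 1\le j\le M.\tag{20}$$

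We find $g(k)$ from Result 1, embedding the two sets in $2M$ samples. Put
$$\kappa=\frac d{M-1},\qquad\omega=\frac kM,\qquad\rho=1-\omega,\qquad z=\frac k{M^2}.$$
The $A_i$ are projections of rank $M-1$ with $A_iu_i=0$. Thus $Q_i=\kappa A_i$, $\Delta_i=0$ and $R_iu_i=u_i$.

For $0<k<M$ the ranges of the $A_i$ share $k-1$ dimensions and have one further nonzero principal cosine, equal to $\rho$. This and (1) give, for all $0\le k\le M$,
$$\operatorname{tr}(A_1A_2)^l=k-1+\rho^{2l},\qquad u_1^Tu_2=z,\qquad u_1^TA_2A_1u_2=\rho^2z .$$
Writing $s=s_{12}=1-\tau$, we have
$$\tau=dz+dz^2+O(d/M^3),\qquad X=\frac{Q_2Q_1-\tau(Q_1+Q_2)}s,$$
and
$$-s\{Q_1XR_2\}=\{(Q_1Q_2)^2\}+(1-2\kappa)\tau^2=\kappa^2\big(\omega^2s+\kappa\omega\rho^2+O(1/M)\big).$$
Therefore $u_1^T\Xi u_2=z\kappa^2\big(\omega^2/s+\rho^2/s^2+O(1/M)\big)$, and
$$g(k)=V(z)+\frac{dz\rho^2}{M^2(1-dz)^3}+O(d/M^4),\qquad V(z)=z+\frac{dz^2}{1-(d+2)z}.$$
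Here $V(1/n)=v(n)$. With $z_j=(M-j)/M^2$, Eq. (20) becomes
$$\psi(j)=\phi(j)+O\Big(\frac d{jM^2}\Big),\qquad\phi(j)=\frac{V(z_0)-V(z_j)}{z_0-z_j}-\frac{d\,j\,z_j}{M^2(1-dz_j)^3}.\tag{21}$$

For small $j$ the subtraction in (20) has cost accuracy. Appendix II recovers it, showing that $\psi(j)-\phi(j)=O(dM^{-3+\delta})$ for every $j$. Simplifying $\phi(J)$ then gives the following.

**Result 2.** *Fix $\epsilon,\delta>0$. For independent samples, uniformly over $J\mid N$ with $J\le N/2$, $D<M$ and $1\le d\le(1-\epsilon)M$,*
$$\begin{aligned}N\langle\mathrm{var}_J\rangle={}&\frac2{d+2}+\frac d{(d+2)\big(1-(d+2)z_0\big)\big(1-(d+2)z_J\big)}\\&-\frac{dJz_J}{M^2(1-dz_J)^3}+O(dN^{-3+\delta})\end{aligned}\tag{22}$$
*as $N\to\infty$, where $M=N-J$, $z_0=1/M$ and $z_J=(N-2J)/M^2$.*

## V. Variance of bootstrap parameters

Now $w$ is multinomial, with $N$ draws and $n(w)$ nonzero entries. Let $\mathrm{var}_B$ be the sample variance over $N_B\ge2$ resamples, with denominator $N_B-1$. Its expectation is the mean of $\frac12\langle(p_w-p_{w'})^2\rangle$ over independent $w$ and $w'$.

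The remade covariance matrix is invertible only if $n(w)\ge D+1$. For $P=1$, rejecting the singular resamples is not enough. The value $n(w)=d+2$ still has positive probability, so (3) and (4) give $\langle\mathrm{var}_B\rangle=\infty$ for every $N\ge d+3$. We therefore redraw resamples with $n(w)<\max(D+1,d+3)$. For $P\ge2$ this rejects only the singular ones.

Assume $D\le(1-1/e-\epsilon)N$, and call $w$ *typical* if $n(w)\ge(1-1/e-\epsilon/2)N$. The mean of $n(w)$ is at least $(1-1/e)N$, and changing one draw changes it by at most one. By the bounded differences inequality, atypical weights have probability at most $e^{-\epsilon^2N/2}$. Every accepted resample has $\langle p_w^2\rangle\le N$ by (4), so their contribution is exponentially small.

For typical $w$, interlacing shows that $A$ has at least $n(w)-1\ge d+\epsilon N/2$ eigenvalues $\ge1$. Also $\|A\|$ and $N|u|^2$ are at most $\max_aw_a$, whose $k$th moment is $O(\log^kN)$. Let $G(w,w')$ be the value of (2) given by (19) without its error term. Averaging Result 1 over typical weights, denoted by $\mathbb E$, gives
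$$N\langle\mathrm{var}_B\rangle=N\,\mathbb E\big[G(w,w)-G(w,w')\big]+O(dN^{-3+\delta}).\tag{23}$$
No data or matrix inversions are needed to evaluate $G$. With $q_a=cw_a/(1+cw_a)$, the Sherman–Morrison formula gives $Q=\operatorname{diag}(q)-qq^T/\sum_aq_a$ and $Ru=q/\sum_aq_a$.

For fixed $D$ and $P$ we can do the average. Put $a_i=A_i/\operatorname{tr}A_i$ and $t_{jk}=\operatorname{tr}a_1^ja_2^k$. Then $Q_1=da_1+d^2(t_{20}a_1-a_1^2)+O(N^{-3})$, and similarly for $Q_2$. These remainders include powers of the largest weight. Equation (19) becomes
$$\langle T_1^TT_2\rangle=1+d\,\Omega_1+d(d+1)\Omega_2+d^2a_1a_2+d\,a_2a_1+O(N^{-3}),\tag{24}$$
where
$$\begin{aligned}\Omega_1={}&t_{11}-a_1-a_2,\\ \Omega_2={}&a_1^2+a_2^2-(t_{20}+t_{11})a_1-(t_{02}+t_{11})a_2\\&+t_{11}(t_{20}+t_{11}+t_{02})-t_{21}-t_{12}.\end{aligned}$$

In terms of $\nu_{jk}=N^{-1}\sum_aw_a^j(w'_a)^k$,
$$N^2u_1^T\Omega_1u_2=\nu_{11}\frac{\nu_{11}-(\nu_{21}+\nu_{12}-\nu_{11}^2)/N}{(1-\nu_{20}/N)(1-\nu_{02}/N)}-\frac{\nu_{21}-\nu_{20}\nu_{11}}{1-\nu_{20}/N}-\frac{\nu_{12}-\nu_{02}\nu_{11}}{1-\nu_{02}/N}.$$
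The remaining terms are needed only to leading order. There $N^{j+k-1}t_{jk}=\nu_{jk}$, and $N^2a_1u_1$ and $N^2a_1u_2$ have components $w_a(w_a-\nu_{20})$ and $w_a(w_a'-\nu_{11})$.

After expanding the denominators we have polynomials in the $\nu_{jk}$, and the restriction to typical weights can be dropped. By the multinomial factorial moments, the mean of such a polynomial is its value at the Poisson moments $1,2,5,15,\dots$, up to $O(1/N)$. The same moments give, up to $O(N^{-2})$,
$$\mathbb E\,\nu_{20}^2=4-\frac2N,\qquad\mathbb E\,\nu_{30}=5-\frac6N .$$
For independent $w,w'$ they give $\mathbb E\,\nu_{11}^2=1+1/N+O(N^{-2})$ and $\mathbb E(\nu_{21}-\nu_{20}\nu_{11})=0$. The required averages are therefore:

| Mean of | $w'=w$ | $w'$ independent of $w$ |
|---|---|---|
| $Nu_1^Tu_2$ | $2-1/N$ | $1$ |
| $N^2u_1^T\Omega_1u_2$ | $2+6/N$ | $1+2/N$ |
| $N^3u_1^T\Omega_2u_2$ | $2$ | $1$ |
| $N^3u_1^Ta_1a_2u_2$ | $3$ | $0$ |
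| $N^3u_1^Ta_2a_1u_2$ | $3$ | $1$ |

Subtracting the columns and using the coefficients in (24) completes the calculation.

**Result 3.** *Fix $\epsilon,\delta>0$. For independent samples and the redrawing rule above, Eq. (23) holds as $N\to\infty$, uniformly for $d\ge1$ and $D\le(1-1/e-\epsilon)N$. For fixed $D$ and $P$,*
$$N\langle\mathrm{var}_B\rangle=1+\frac{d-1}N+\frac{4d^2+7d}{N^2}+O(N^{-3+\delta}).\tag{25}$$

## VI. Autocorrelated samples

Suppose the samples are jointly Gaussian with $\langle x_i^ax_j^b\rangle=\delta_{ij}\Gamma_{ab}$, so that all components have the same autocorrelations. Writing $x$ as $\Gamma^{1/2}$ times a matrix with independent entries shows that (2) still holds, after the replacements
$$u\to\Gamma^{1/2}u,\qquad A\to\Gamma^{1/2}A\Gamma^{1/2}.$$
Result 1 applies whenever the new matrices, after a harmless rescaling, satisfy (5).

Take $\Gamma_{ab}=\gamma_{a-b}$ for a fixed sequence with
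$$\sum_k|k\gamma_k|<\infty,\qquad f(\vartheta)=\sum_k\gamma_ke^{ik\vartheta}>0 .\tag{26}$$
Let $d/N\to\kappa\in(0,1)$. Consider the jackknife that omits $J$ consecutive samples and remakes the covariance matrix from the remaining unblocked samples. We take $J\to\infty$, $J/N\to0$ and $D<N-J$. With $q_c(t)=ct/(1+ct)$, define $c$ and $\kappa_*$ by
$$\int_0^{2\pi}q_c(f)\,\frac{d\vartheta}{2\pi}=\kappa,\qquad\kappa_*=\frac1\kappa\int_0^{2\pi}q_c(f)^2\,\frac{d\vartheta}{2\pi}.\tag{27}$$
We use Szegő's theorem [14]: for continuous $\varphi$ and the $n\times n$ section $\Gamma_n$, $n^{-1}\operatorname{tr}\varphi(\Gamma_n)$ tends to $\int\varphi(f)\,d\vartheta/2\pi$.

Take any two distinct resamples. All estimates below are uniform over this choice. The spectrum of $\Gamma$ lies in $[\min f,\max f]$, so Result 1 gives
$$N\langle p_ip_j\rangle=\frac{h_i^Th_j}{s_{ij}}+O(1/N),\qquad h_i=\sqrt N\,R_i\Gamma^{1/2}u_i .$$

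For the indicator vector $e$ of an interval, (26) gives $|\Gamma e-f(0)e|=O(1)$. Since the original centering matrix annihilates $u_i$, it follows that $h_i=\sqrt N\,\Gamma^{1/2}u_i+O(N^{-1/2})$. Hence
$$|h_i|^2\to f(0),\qquad|h_1-h_2|^2=\frac{2J}N\big(f(0)+o(1)\big).$$

Each new $A_i$ differs from $\Gamma$ by a matrix of rank at most $J+1$. Interlacing and Szegő's theorem give $c_i\to c$ and $s_{ii}\to1-\kappa_*$. Interlacing also shows that $c_1-c_2$ and $s_{11}-s_{22}$ are $O(J/N)$.

Cut the chain at the ends of the two omitted blocks. Let $\Gamma_0$ be $\Gamma$ with the entries joining different pieces set to zero. Its spectrum lies in the same interval, and $\|\Gamma-\Gamma_0\|_F=O(1)$ in the Frobenius norm. It commutes with the coordinate projection $E_i$ onto resample $i$.

Lipschitz functions of symmetric matrices are Lipschitz in this norm. Applying this to the square root and then to $q_{c_i}$ gives $\|Q_i-E_iq_{c_i}(\Gamma_0)\|_F=O(1)$. Thus
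$$\|Q_1-Q_2-(E_1-E_2)q_{c_1}(\Gamma_0)\|_F=O(1+J/\sqrt N)=o(\sqrt J).$$
Szegő's theorem for the two omitted blocks now gives
$$2s_{12}-s_{11}-s_{22}=\{(Q_1-Q_2)^2\}=\frac{2J}N\big(\kappa_*+o(1)\big).$$
In particular each $s_{12}-s_{ii}$ is $O(J/N)$. Therefore
$$\begin{aligned}N\langle(p_1-p_2)^2\rangle&=\frac{|h_1-h_2|^2}{s_{12}}+\sum_{i=1}^2|h_i|^2\,\frac{s_{12}-s_{ii}}{s_{12}s_{ii}}+O(1/N)\\&=\frac{2J}N\Big(\frac{f(0)}{(1-\kappa_*)^2}+o(1)\Big).\end{aligned}$$
Finally, $\langle\mathrm{var}_J\rangle$ is $M^2/(2JN)$ times the mean of $\langle(p_1-p_2)^2\rangle$ over distinct pairs. The limits of $|h_i|^2$ and $s_{ii}$ also hold for the full sample.

**Result 4.** *Assume a common autocorrelation function obeying (26). If $d/N\to\kappa\in(0,1)$, $J\to\infty$, $J/N\to0$ and $D<N-J$, then*
$$N\langle p^2\rangle\to\frac{f(0)}{1-\kappa_*},\qquad N\langle\mathrm{var}_J\rangle\to\frac{f(0)}{(1-\kappa_*)^2}.$$

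The factor $1/(1-\kappa_*)$ in the first limit also appears in the regression risk of Ref. [8].

## VII. Correcting the biases

Each variance estimate should be multiplied by $F=\langle p^2\rangle/\langle\mathrm{var}\rangle$. For independent samples this is $1+d/(N-d-2)$ divided by (22) or (23). For fixed $D$, $P$ and $J$, the factors become
$$\begin{aligned}F_{\rm jackknife,remake}&=1-\frac dN-\frac{d(J+4)}{N^2}+O(N^{-3+\delta}),\\ F_{\rm bootstrap,remake}&=1+\frac1N-\frac{3d(d+2)-1}{N^2}+O(N^{-3+\delta}).\end{aligned}$$

In the setting of Result 4, the jackknife factor tends to $1-\kappa_*$. By the Cauchy–Schwarz inequality $\kappa_*\ge\kappa$, with equality only for uncorrelated samples. As $\kappa\to0$, the ratio $\kappa_*/\kappa$ tends to $\sum_k\gamma_k^2/\gamma_0^2$. Thus long blocks do not restore the factor $1-d/N$.

We make no claim for non-Gaussian data, nonlinear models, or components with different autocorrelation functions.

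## VIII. Comparison to earlier results

The $1/N$ terms agree with Ref. [1]. In the example there, $d=20$, so the new bootstrap term is $-1319/N^2$. It has the opposite sign to the $1/N$ term and is larger until $N=1319$. This is consistent with the large higher order effects seen in those simulations.

For $d=20$ and $N=50$, evaluating (22) without its error term gives jackknife factors $0.565$, $0.530$ and $0.487$ for $J=1$, $5$ and $10$. The first order formula gives $0.600$ for all three.

At fixed $d/N=\kappa$ and $J=1$, Eq. (22) tends to $(1-\kappa)^{-2}$. This is the overestimate by $1/(1-\kappa)$ found in Ref. [5] for a regression coefficient.

## Appendix I

We prove (7). By (5), $W_i\ge S^TS/N$, where $S$ is an $n\times d$ standard Gaussian matrix with $d+\epsilon N\le n\le N$. For $d\ge2$ its smallest singular value satisfies [11]
$$\Pr\big(1/\sigma_{\min}(S)>t\big)\le\Big(\frac{e\sqrt n}{(n-d+1)\,t}\Big)^{n-d+1}.$$
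For $d=1$, $S^TS$ is a $\chi^2_n$ variable. In both cases any fixed moment of $\|W_i^{-1}\|$ is bounded for large $N$. The same holds for $\|Z\|$, and hence for $\|Y\|$.

These bounds also justify the Gaussian identities that we use. Replace $W_i$ by $W_i+\zeta$ and let $\zeta\downarrow0$ by dominated convergence.

A loop is at most $(d/N)\|Y\|$ in absolute value. For unit vectors $e,e'$, a line satisfies
$$|e^TBZYZ^TB'e'|\le|Z^TB^Te|\;\|Y\|\;|Z^TB'e'|.$$
For a fixed vector $b$, $|Z^Tb|^2$ is distributed as $|b|^2\chi_d^2/N$. Hölder's inequality therefore gives $\langle\text{line}\rangle=O(d/N)$. This argument uses no independence between the factors. It remains valid if some of the $Z$'s are replaced by a correlated copy.

Let $Z'$ be an independent copy of $Z$, and $Z_\alpha=\alpha Z+\sqrt{1-\alpha^2}\,Z'$. The Gaussian covariance identity [12] states that
$$\operatorname{Cov}(F_1,F_2)=\frac1N\int_0^1\big\langle\nabla F_1(Z_\alpha)\cdot\nabla F_2(Z)\big\rangle\,d\alpha .$$
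Take $F_1$ to be a loop and $F_2=e^T(\text{line})\,e'$.

A loop depends on $Z$ only through matrices $Z^TBZ$. Thus $\nabla F_1(Z_\alpha)$ is a sum of boundedly many terms $N^{-1}BZ_\alpha Y(Z_\alpha)$. The derivative of a line in such a direction is $1/N$ times a sum of lines built from $Z$ and $Z_\alpha$. The integrand is therefore $O(d/N^2)$, which proves the last part of (7).

## Appendix II

We improve the error in (21). Fix $0<\delta<1$, and let $L=\lceil M^{1-\delta}\rceil$ and $K=\lceil2/\delta\rceil$. Take $M$ large enough that $L\ge2$ and $KL\le M$. For $j\ge L$, Eq. (21) already has error $O(dM^{-3+\delta})$, so let $j<L$.

The fitted parameter is a symmetric, square integrable function of $M$ independent samples. Hoeffding's decomposition [13] gives $g(k)=\sum_{i\ge1}\binom ki\sigma_i^2$ with $\sigma_i^2\ge0$. Hence all forward differences of $g$ are nonnegative.

A divided difference at distinct integers is a convex combination of those of the same order at consecutive integers, so these are nonnegative too. Since $\psi(j)=M^2g[M,M-j]$, it follows that
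$$(-1)^l\,\psi[j_0,\dots,j_l]\ge0\tag{28}$$
for distinct $j_0,\dots,j_l\in\{1,\dots,M\}$.

Let $I$ denote polynomial interpolation at $L,2L,\dots,KL$. Newton's remainder formula and (28) give $\psi(j)\ge(I\psi)(j)$. The Lagrange coefficients at $j$ are bounded in terms of $K$, so (21) gives $(I\psi)(j)=(I\phi)(j)+O(dM^{-3+\delta})$.

For real arguments in $[1,M]$ and $l\ge1$, the explicit formula gives $\phi^{(l)}=O(d/M^{l+1})$. Therefore $(I\phi)(j)-\phi(j)=O\big((d/M)(L/M)^K\big)=O(d/M^3)$. We conclude that
$$\psi(j)\ge\phi(j)-O(dM^{-3+\delta}).\tag{29}$$

For an upper bound at $j=1$, consider the single elimination jackknife on $M+1$ samples. Centering its sum of squares at the full sample fit can only increase it. By (4),
$$\psi(1)\le M(M+1)\big(v(M)-v(M+1)\big)=V\big[z_0,\,1/(M+1)\big].$$
Now $1/(M+1)-z_1=O(M^{-3})$ and $V''=O(d)$, so the right side is $\phi(1)+O(d/M^3)$. With (29), this gives $\psi(1)-\phi(1)=O(dM^{-3+\delta})$.

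Finally, interpolate at $1,L,2L,\dots,KL$. For $1<j<L$, the extra node reverses the sign of the remainder, so $\psi(j)$ is at most its interpolant. At every node $\psi-\phi=O(dM^{-3+\delta})$, and the Lagrange coefficients are again bounded. The estimates used for (29) now give $\psi(j)\le\phi(j)+O(dM^{-3+\delta})$, which completes the proof of Result 2.
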